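\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{Def}{Definition}
\newtheorem{Cor}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}

\newcommand{\WIKS}{\mathrm{WIKS}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\title{WIKS revisited: A short proof of consistency and level control for a
Bayesian nonparametric two-sample index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The difference between two populations can be measured by the posterior
expectation of their Kolmogorov distance. This is the uniformly weighted WIKS
index of Ceregatti, Izbicki and Salasar, whose main theoretical result is that,
under Dirichlet process priors, it gives a consistent procedure that controls the
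significance level over the whole null hypothesis. We give a short proof that uses
only the form of the Dirichlet posterior and the Glivenko--Cantelli theorem.
Consistency follows from one identity, which also yields an explicit error bound
and works in any dimension. Level control follows from a coupling and holds for
all sample sizes. The threshold in the original statement has to be changed: we
show that its asymptotic type I error is strictly larger than the nominal one, and
that the limits originally claimed hold when a null quantile of WIKS itself is
used.

\medskip
\noindent\textbf{Keywords:} Bayesian nonparametrics, Dirichlet process,
Consistency, Two-sample problem.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In the two-sample problem one observes independent samples from two populations
and asks whether the populations coincide. A Bayesian nonparametric answer is to
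give each population a Dirichlet process prior \citep{Ferguson73} and to look at
the posterior distribution of the distance between them. \citet{AlLabadi14} based
a test on the posterior mean of the Kolmogorov distance. \citet{CIS}, henceforth
CIS, introduced the more general WIKS index and studied its frequentist
properties.\footnote{All our statements about CIS, and all numbering, refer to the
arXiv version of June 2018. We have not compared it with the later journal
version.}

The difficulty in proving that WIKS is consistent is to show that a Dirichlet
process with a large concentration parameter is \emph{uniformly} close to its
mean. The usual arguments begin with the variance at a single point and then work
to obtain uniformity. \citet{AlLabadi11} and CIS do so with an inequality between
the Kolmogorov and Cram\'er--von Mises distances, followed by dominated
convergence. One can also discretize the sample space, as \citet{Camerlenghi22} do
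for Wasserstein distances, or invoke a functional Bernstein--von Mises theorem
\citep{Lo83,Lo87,Ray21}.

In this article we show that no separate uniformity argument is needed. Draw an
auxiliary sample $\xi$ of size $n$ from $P\sim DP(a,Q)$, and let $\Delta$ be its
empirical distribution function minus $P$. The formula for the posterior mean can
be rearranged as
\begin{equation}
\label{eq:identity}
P-Q=\Big(1+\frac na\Big)\,\E[\Delta\mid\xi]-\Delta .
\end{equation}
So the Dirichlet process is close to its mean because an empirical distribution is
close to the distribution it was drawn from. The latter is the Glivenko--Cantelli
theorem, which is needed for the observed data anyway. This takes the place of the
variance computation, the comparison of metrics, the Radon--Nikodym derivatives
and the convexity lemma in the proof of CIS.

We prove all the consistency statements of CIS as they stand: their Theorem~6,
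their Corollary~2, and their Corollary~3 under the alternative. Their Corollary~1,
and their Corollary~3 under the null, \emph{are false as stated}, because the
threshold is a quantile of the wrong statistic. We disprove these two statements
and prove them with the threshold corrected.

Several ideas are borrowed. Auxiliary samples go back at least to \citet{VC71},
and the principle that a good estimator forces the posterior to concentrate goes
back to \citet{Doob49}. Glivenko--Cantelli rates are applied to posterior
distributions by \citet{Dolera19} and \citet{Camerlenghi22}. We are not aware of an
earlier use of \eqref{eq:identity} for this purpose. Our coupling combines the
classical quantile transformation with Dirichlet weights, as in the Bayesian
bootstrap \citep{Rubin81}. The null limit rests on the Gaussian approximation of
\citet{Lo83,Lo87}; \citet{Kaplan16} use the same kind of limit to study the size of
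other Bayesian tests. Slicing a Gaussian measure along lines to exclude atoms is
also standard \citep{Davydov98}.

Section~\ref{sec:index} recalls the index and the classical facts we use.
Section~\ref{sec:asymptotic} states the results on consistency and level control,
and Section~\ref{sec:threshold} deals with the original threshold.
Section~\ref{sec:multivariate} covers multivariate data, and
Section~\ref{sec:conclusions} concludes. The proofs are collected in
Appendix~\ref{app:proofs}.

\section{The WIKS index and the Dirichlet process}
\label{sec:index}

We identify a probability measure with its distribution function and write
$\|f\|=\sup_t|f(t)|$, so that the Kolmogorov distance is $\|P_1-P_2\|$. The data
$X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ are independent i.i.d.\ samples from arbitrary
distribution functions $H_X$ and $H_Y$ on $\R$. Their empirical distribution
functions are $F_X$ and $F_Y$. The null hypothesis is $H_0:H_X=H_Y$, and $\PP_H$
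is the law of the data when $H_X=H_Y=H$.

\begin{Def}[CIS, Definition 1 and Theorem 1]
Let $W$ be the distribution function of a weight density on $[0,1]$. The WIKS
index is
\[
\WIKS=\E^{x,y}\big[W(\|P_1^*-P_2^*\|)\big],
\]
where $(P_1^*,P_2^*)$ is a posterior draw of the two populations and $\E^{x,y}$
averages over this draw with the data held fixed.
\end{Def}

Let $DP(a,Q)$ be the Dirichlet process with concentration $a>0$ and mean $Q$. We
use three standard facts \citep{Ferguson73,Ghosal17}.
\begin{enumerate}
\item[(D1)] If $P\sim DP(a,Q)$ and, given $P$, the points $\xi_1,\dots,\xi_n$ are
i.i.d.\ from $P$ with empirical distribution function $\widehat P$, then the
posterior of $P$ is $DP\big(a+n,(aQ+n\widehat P)/(a+n)\big)$.
\item[(D2)] This posterior is the law of
$w_0P_0+\sum_{i=1}^nw_iI(\xi_i\le\cdot)$, where $P_0\sim DP(a,Q)$ and
$(w_0,\dots,w_n)\sim\mathrm{Dirichlet}(a,1,\dots,1)$ are independent. In
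particular, $\E w_0=a/(a+n)$.
\item[(D3)] If $\Gamma$ is a standard gamma process and
$D_a(t)=\Gamma(at)/\Gamma(a)$ for $0\le t\le1$, then $D_a\circ Q\sim DP(a,Q)$.
\end{enumerate}

Let $\widehat F_n$ be the empirical distribution function of $n$ independent draws
from $F$, and put
\[
\gamma_n=\sup_F\big(\E\|\widehat F_n-F\|^2\big)^{1/2}.
\]
The function $\widehat F_n$ has the law of $U_n\circ F$, where $U_n$ is the
empirical distribution function of $n$ independent $\mathrm{Unif}(0,1)$ variables.
So the supremum is attained at the uniform distribution, and $\gamma_n\to0$ by the
Glivenko--Cantelli theorem and bounded convergence. This is all that
Section~\ref{sec:asymptotic} requires. For an explicit rate, integrate the
inequality $\PP(\|\widehat F_n-F\|^2>u)\le2e^{-2nu}$ \citep{Massart90} over $u>0$
to get $\gamma_n\le n^{-1/2}$.

\section{Asymptotic properties}
\label{sec:asymptotic}

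We now show that (i) the index and the test based on it are consistent, and (ii)
the level can be controlled simultaneously for all distributions in $H_0$. The
assumptions are those of CIS, without their density condition on $G$.

\begin{Assumption}
\label{as:prior}
The two populations have independent $DP(K,G)$ priors, where $K>0$ and $G$ is any
distribution function.
\end{Assumption}

\begin{Assumption}
\label{as:weight}
The weight is uniform: $W(t)=t$ for $0\le t\le1$.
\end{Assumption}

Put
\[
Z^{n,m}=\Big\|\frac{n}{K+n}F_X-\frac{m}{K+m}F_Y\Big\|,
\qquad
\delta_{n,m}=\frac K{K+n}+\frac K{K+m}.
\]
The $x$-quantile of a nonnegative statistic $T$ is
$\inf\{c\ge0:\PP(T\le c)\ge x\}$. Let $z_{n,m}(x)$ be the $x$-quantile of
$Z^{n,m}$ for two uniform samples. Fix a continuous reference distribution $R$,
and let $q_{n,m}(x)$ be the $x$-quantile of WIKS under $\PP_R$. Throughout,
$0<\alpha<1$, and limits are taken as $\min(n,m)\to\infty$ with no condition on
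$m/n$.

\begin{thm}[Consistency]
\label{thm:consistency}
Under Assumptions \ref{as:prior} and \ref{as:weight}:
\begin{enumerate}[(a)]
\item for every data set, $|\WIKS-Z^{n,m}|\le3\gamma_n+3\gamma_m+\delta_{n,m}$;
\item $\WIKS\to\|H_X-H_Y\|$ almost surely;
\item if $H_X\ne H_Y$, then $\PP(\WIKS>c_{n,m})\to1$ for any thresholds
$c_{n,m}\to0$, and in particular for $z_{n,m}(1-\alpha)$ and $q_{n,m}(1-\alpha)$.
\end{enumerate}
\end{thm}

Part (a) is a quantitative form of Theorem~6 of CIS. Part (b) is their
Corollary~2, and part (c) contains the power statement of their Corollary~3.

\begin{thm}[Invariance over $H_0$ up to a shift]
\label{thm:invariance}
Under Assumptions \ref{as:prior} and \ref{as:weight}, for all $n$, $m$ and $c$,
every distribution function $H$ and every continuous distribution function $R$,
\[
\PP_H(\WIKS>c+2\delta_{n,m})\le\PP_R(\WIKS>c).
\]
The same holds with $\ge$ in place of $>$ in both events.
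\end{thm}

When $H$ is continuous, the roles of $H$ and $R$ can be exchanged. Thus the null
quantiles of WIKS under any two continuous distributions differ by at most
$2\delta_{n,m}=O(1/n+1/m)$. This agrees with the stable cutoffs in Table~1 of CIS.

\begin{Cor}[A consistent test of level $\alpha$]
\label{cor:level}
Under Assumptions \ref{as:prior} and \ref{as:weight}, consider the test that
rejects $H_0$ when $\WIKS>q_{n,m}(1-\alpha)+2\delta_{n,m}$. Its type I error is at
most $\alpha$ for all $n$, $m$ and $H$, and its power tends to one whenever
$H_X\ne H_Y$.
\end{Cor}

\section{The choice of the threshold}
\label{sec:threshold}

Corollaries 1 and 3 of CIS assert that, under $H_0$ and when
$m/(n+m)\to\tau\in(0,1)$,
\begin{equation}
\label{eq:claim}
\PP_H\big(\WIKS\le z_{n,m}(x)\big)\to x
\qquad\text{and}\qquad
\PP_H\big(\WIKS\ge z_{n,m}(1-\alpha)\big)\to\alpha .
\end{equation}
The last step of their proof of the first limit discards the posterior expected
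distance between $P_1^*$ and its mean, and likewise for $P_2^*$. These terms tend
to zero, but they have the same order as the threshold. To see their effect we
need the null limit of WIKS.

Let $C_0$ be the space of continuous functions on $[0,1]$ that vanish at both
ends, let $B$ and $B'$ be independent standard Brownian bridges, and define
\[
r_{n,m}=\sqrt{\frac{nm}{n+m}},\qquad
\Psi(b)=\E\|b+B'\|\quad(b\in C_0),\qquad
L(c)=\PP\big(\Psi(B)\le c\big).
\]

\begin{thm}[Null limit]
\label{thm:limit}
Under Assumptions \ref{as:prior} and \ref{as:weight}, if $H_X=H_Y$ is continuous,
then $r_{n,m}\WIKS$ converges in distribution to $\Psi(B)$. Moreover, $L$ is
continuous, and $\Psi(b)\ge\E\max(\|b\|,\|B'\|)>\|b\|$ for every $b\in C_0$.
\end{thm}

The bridge $B$ comes from the sampling of the data, and $B'$ comes from the
posterior draw. The statistic $r_{n,m}Z^{n,m}$ involves only the first of these
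and converges to $\|B\|$.

\begin{Cor}[Asymptotic level]
\label{cor:threshold}
Under Assumptions \ref{as:prior} and \ref{as:weight}:
\begin{enumerate}[(a)]
\item For every $0\le x\le1$, uniformly over continuous $H$,
\[
\PP_H\big(\WIKS\le q_{n,m}(x)\big)\to x
\qquad\text{and}\qquad
\PP_H\big(\WIKS\ge q_{n,m}(1-\alpha)\big)\to\alpha .
\]
The supremum of the second probability over all $H$, continuous or not, also tends
to $\alpha$.
\item For every continuous $H$ and every $0<x<1$, the first probability in
\eqref{eq:claim} has a limit strictly smaller than $x$, and the second has a limit
strictly larger than $\alpha$.
\end{enumerate}
\end{Cor}

For example, $\Psi\ge\E\|B'\|=\sqrt{\pi/2}\,\log2\approx0.869$, while the median
of $\|B\|$ is about $0.828$. So at $x=1/2$ the first probability in
\eqref{eq:claim} tends to $0$. The simulations in CIS are not affected, because
there the threshold is estimated from null replicates of WIKS itself. Part (a)
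justifies that choice of quantile.

\section{Multivariate data and other weights}
\label{sec:multivariate}

Identity \eqref{eq:identity} does not use the ordering of the line. The
consistency proof therefore also covers the multivariate Dirichlet version of
WIKS, which CIS examine by simulation, and the weight $W(t)=1-(1-t)^4$ of their
power study.

\begin{Cor}
\label{cor:multi}
Let the data take values in $\R^p$, and define $\|\cdot\|$, $Z^{n,m}$ and
$\gamma_n$ with distribution functions on $\R^p$. If Assumption~\ref{as:prior}
holds and $W$ is Lipschitz with constant $\ell$, then
\[
|\WIKS-W(Z^{n,m})|\le\ell\,(3\gamma_n+3\gamma_m+\delta_{n,m})
=O(n^{-1/2}+m^{-1/2}),
\]
and $\WIKS\to W(\|H_X-H_Y\|)$ almost surely.
\end{Cor}

\section{Conclusions}
\label{sec:conclusions}

The consistency of WIKS follows from the Glivenko--Cantelli theorem, applied once
to the data and once to an auxiliary sample from the posterior draw. Level control
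follows because WIKS is within $O(1/n+1/m)$ of a rank statistic. Neither argument
uses weak convergence. That enters only to compute the exact asymptotic level,
which shows that WIKS must be calibrated with its own null quantiles and not with
those of $Z^{n,m}$. Our results on the level rely on the quantile transformation
and are restricted to univariate data.

\appendix
\section{Proofs}
\label{app:proofs}

We write $\delta=\delta_{n,m}$ and $r=r_{n,m}$. By (D1), given the data,
$P_1^*\sim DP(K+n,G_X)$ and $P_2^*\sim DP(K+m,G_Y)$ are independent, where
\[
G_X=\frac{KG+nF_X}{K+n},\qquad G_Y=\frac{KG+mF_Y}{K+m}.
\]

\subsection*{Consistency and level control}

\begin{Lemma}
\label{lem:key}
If $P\sim DP(a,Q)$ and $n$ is an integer with $1\le n\le a$, then
$(\E\|P-Q\|^2)^{1/2}\le3\gamma_n$.
\end{Lemma}

\begin{proof}
Given $P$, draw $\xi=(\xi_1,\dots,\xi_n)$ i.i.d.\ from $P$. Let $\widehat P$ be
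its empirical distribution function and $\Delta=\widehat P-P$. Conditioning on $P$
gives $\E\|\Delta\|^2\le\gamma_n^2$. Conditioning on $\xi$ gives, by (D1),
\[
\E[\Delta\mid\xi]=\widehat P-\frac{aQ+n\widehat P}{a+n}
=\frac a{a+n}(\widehat P-Q).
\]
Since $P-Q=(\widehat P-Q)-\Delta$, this proves \eqref{eq:identity}. Hence
$\|P-Q\|\le2\,\E\big[\|\Delta\|\bigm|\xi\big]+\|\Delta\|$. The claim follows
because conditional expectation does not increase the $L^2$ norm.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:consistency}]
The function $P_1^*-P_2^*$ differs from the one whose norm is $Z^{n,m}$ by
\[
(P_1^*-G_X)-(P_2^*-G_Y)+\Big(\frac K{K+n}-\frac K{K+m}\Big)G .
\]
The triangle inequality and Lemma~\ref{lem:key}, with $a=K+n$ and $a=K+m$, give
\begin{equation}
\label{eq:main}
\E^{x,y}\Big|\,\|P_1^*-P_2^*\|-Z^{n,m}\Big|\le3\gamma_n+3\gamma_m+\delta ,
\end{equation}
which implies (a). By the Glivenko--Cantelli theorem,
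$Z^{n,m}\to\|H_X-H_Y\|$ almost surely, so (b) follows from (a). When $H_X\ne H_Y$
this limit is positive, which gives (c). The two quantiles in (c) tend to zero
because $Z^{n,m}$ and WIKS do so under $H_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:invariance}]
Take independent uniform points $u_1,\dots,u_n,v_1,\dots,v_m$ in $(0,1)$. Let
$\WIKS_H$ be the index of the data $X_i=H^{-1}(u_i)$, $Y_j=H^{-1}(v_j)$, where
$H^{-1}(u)=\inf\{t:H(t)\ge u\}$. These data have law $\PP_H$. Represent the two
posteriors by (D2), with independent weight vectors $w$ and $w'$, and put
\[
S(s)=\sum_{i=1}^nw_iI(u_i\le s)-\sum_{j=1}^mw_j'I(v_j\le s),\qquad0\le s\le1 .
\]
We have $H^{-1}(u)\le t$ if and only if $u\le H(t)$. Therefore
$\|P_1^*-P_2^*-S\circ H\|\le w_0+w_0'$, and the right side has mean $\delta$.
Writing $\E_w$ for the average over the weights, we get
\[
\big|\WIKS_H-\E_w\|S\circ H\|\,\big|\le\delta\qquad\text{for every }H.
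\]
The range of the continuous $R$ contains $(0,1)$, and the step function $S$ takes
all its values there. Hence $\|S\circ H\|\le\|S\|=\|S\circ R\|$. It follows that
$\WIKS_H\le\WIKS_R+2\delta$, which proves both inequalities.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:level}]
For the level, use Theorem~\ref{thm:invariance} with $c=q_{n,m}(1-\alpha)$. For
the power, use Theorem~\ref{thm:consistency}(c) and $\delta\to0$.
\end{proof}

\subsection*{The threshold}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
(i) \emph{Convergence.} We use Donsker's two theorems
\citep[Section~14]{Billingsley99}. In $D[0,1]$, the uniform empirical process
converges weakly to a Brownian bridge, and the standardized partial sums of
i.i.d.\ variables with finite positive variance converge weakly to Brownian
motion. Put
\[
A_n(t)=\sqrt n\,(U_n(t)-t),\qquad A_n'(t)=\sqrt n\,(D_{K+n}(t)-t).
\]
The first theorem says that $A_n$ converges to a bridge. The second shows that
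$M_a(t)=(\Gamma(at)-at)/\sqrt a$ converges to Brownian motion as $a\to\infty$.
Indeed, $\Gamma$ is increasing, its increments between consecutive integers are
i.i.d.\ standard exponentials, and the largest of the first $\lceil a\rceil$ of
them is $O_P(\log a)$. Since
\[
\sqrt a\,(D_a(t)-t)=\frac a{\Gamma(a)}\big(M_a(t)-tM_a(1)\big)
\]
and $\Gamma(a)/a\to1$, the process $A_n'$ also converges to a bridge.

Apply Skorokhod's representation theorem to each sequence and take the product of
the two probability spaces. We may then assume that $(A_n)$ and $(A_n')$ are
independent and converge almost surely to bridges $B_1$ and $B_1'$. The
convergence is uniform because the limits are continuous. With $H=H_X=H_Y$, put
$F_X=U_n\circ H$ and $P_1^*=D_{K+n}\circ G_X$. By (D3), this pair has the joint
law of the empirical distribution function and a posterior draw. We have
\[
\sqrt n\,(P_1^*-H)=A_n'\circ G_X+\sqrt n\,(G_X-F_X)+A_n\circ H .
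\]
Here $\|G_X-F_X\|\le K/n$, so $\|G_X-H\|\le K/n+\|A_n\|/\sqrt n\to0$. As $B_1'$ is
uniformly continuous, the right side converges uniformly to $(B_1+B_1')\circ H$,
almost surely. Its supremum norm is bounded in $L^2$ by $3+K+1$, by
Lemma~\ref{lem:key} and $\gamma_n\le n^{-1/2}$. Uniform integrability gives
\[
\varepsilon_n:=\E\big\|\sqrt n\,(P_1^*-H)-(B_1+B_1')\circ H\big\|\to0 .
\]

Use an independent copy of this construction, with bridges $B_2$ and $B_2'$, for
the second sample. Since $r^2/n+r^2/m=1$,
\[
B=\frac r{\sqrt n}B_1-\frac r{\sqrt m}B_2
\qquad\text{and}\qquad
B'=\frac r{\sqrt n}B_1'-\frac r{\sqrt m}B_2'
\]
are independent standard bridges for each $n$ and $m$. Continuity of $H$ gives
$\|(B+B')\circ H\|=\|B+B'\|$, and therefore
\[
\E\,\Big|\,r\|P_1^*-P_2^*\|-\|B+B'\|\,\Big|\le\varepsilon_n+\varepsilon_m .
\]
Condition on the sequence $(A_n)$ and its copy. They determine $F_X$, $F_Y$ and
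$B$, and they are independent of the primed processes. By Jensen's inequality,
$\E|r\,\WIKS-\Psi(B)|\le\varepsilon_n+\varepsilon_m\to0$.

\medskip
\noindent(ii) \emph{Properties of $\Psi$.} Every norm satisfies
\begin{equation}
\label{eq:norm}
\|u+v\|+\|u-v\|\ge2\max(\|u\|,\|v\|).
\end{equation}
Recall also that the Brownian bridge gives positive probability to every nonempty
open subset of $C_0$. Taking $u=b$ and $v=B'$ in \eqref{eq:norm}, and using the
symmetry of $B'$, we get $\Psi(b)\ge\E\max(\|b\|,\|B'\|)>\|b\|$. Taking $u=b+B'$
and a fixed nonzero $v\in C_0$, we get
\[
\Psi(b+v)+\Psi(b-v)\ge2\,\E\max(\|b+B'\|,\|v\|)>2\Psi(b),
\]
because $\PP(\|b+B'\|<\|v\|)>0$. Thus the convex function $\Psi$ is strictly
convex, and it takes each value at most twice on any line.

Write $B=B^\circ+B(1/2)\,h$ with $h(t)=2\min(t,1-t)$. The Gaussian process
$B^\circ$ is uncorrelated with $B(1/2)\sim N(0,1/4)$, hence independent of it.
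Given $B^\circ$, the equation $\Psi(B)=c$ holds for at most two values of
$B(1/2)$. So $\PP(\Psi(B)=c)=0$ for every $c$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:threshold}]
Since $L$ is continuous, Theorem~\ref{thm:limit} gives
$\PP_R(r\,\WIKS\le c)\to L(c)$ uniformly in $c$. Also $L$ is uniformly continuous,
and $r\delta\le2K/\sqrt{\min(n,m)}\to0$. Applying Theorem~\ref{thm:invariance} in
both directions, we obtain
\begin{equation}
\label{eq:uniform}
\eta:=\sup_{H\text{ continuous}}\ \sup_c\big|\PP_H(r\,\WIKS\le c)-L(c)\big|\to0 .
\end{equation}
By taking left limits, the same bound $\eta$ holds for the events
$\{r\,\WIKS<c\}$.

(a) Let $q=q_{n,m}(x)$. Then $\PP_R(\WIKS<q)\le x\le\PP_R(\WIKS\le q)$, so
$|L(rq)-x|\le\eta$. For continuous $H$, both $\PP_H(\WIKS\le q)$ and
$\PP_H(\WIKS<q)$ are therefore within $2\eta$ of $x$. This gives the two limits.
For arbitrary $H$ and $x=1-\alpha$, Theorem~\ref{thm:invariance} gives
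\[
\PP_H(\WIKS\ge q)\le\PP_R(\WIKS\ge q-2\delta)\le1-L(rq-2r\delta)+\eta\to\alpha ,
\]
and the bound does not depend on $H$.

(b) For uniform samples, Donsker's theorem shows that $r\|F_X-F_Y\|$ converges in
distribution to $\|B\|$. So does $rZ^{n,m}$, which differs from it by at most
$r\delta$. The distribution function of $\|B\|$ is continuous and strictly
increasing on $[0,\infty)$. Hence $rz_{n,m}(x)\to k$, where $k>0$ satisfies
$\PP(\|B\|\le k)=x$. By \eqref{eq:uniform}, both $\PP_H(\WIKS\le z_{n,m}(x))$ and
$\PP_H(\WIKS<z_{n,m}(x))$ tend to $L(k)$. Since $\Psi(B)>\|B\|$,
\[
x-L(k)=\PP\big(\|B\|\le k<\Psi(B)\big).
\]
The set $\{b\in C_0:\|b\|<k<\Psi(b)\}$ is open, because $\Psi$ is $1$-Lipschitz.
It is nonempty: if $\|b\|=k$ then $\Psi(b)>k$, so the set contains $\lambda b$ for
$\lambda<1$ close to $1$. It therefore has positive probability, and $L(k)<x$.
Taking $x=1-\alpha$ and passing to complements gives the second assertion.
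\end{proof}

\subsection*{Multivariate data}

\begin{proof}[Proof of Corollary \ref{cor:multi}]
Fact (D1) holds on $\R^p$, so the proofs of Lemma~\ref{lem:key} and
\eqref{eq:main} apply unchanged. The Lipschitz property of $W$ then gives the
stated inequality. By \citet{Kiefer61}, there is a constant $C_p$ such that
$\PP(\|\widehat F_n-F\|>t)\le C_pe^{-nt^2}$ for all $n$, all $t>0$ and all $F$ on
$\R^p$. Integration gives $\gamma_n^2\le C_p/n$. The Borel--Cantelli lemma gives
$\|F_X-H_X\|\to0$ and $\|F_Y-H_Y\|\to0$ almost surely. Hence
$W(Z^{n,m})\to W(\|H_X-H_Y\|)$ almost surely, and so does WIKS.
\end{proof}

\end{document}
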